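# Solving monotone equilibrium problems from a fixed fraction of the gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in which the subproblem defining the regularized gap function is solved only well enough to attain a fixed fraction ρ of its optimal value. For monotone or ∇-monotone bifunctions with Lipschitz gradients on any closed convex set, every ρ > 0 suffices if the regularization parameter α is a large enough multiple of the Lipschitz constants. Under strong monotonicity convergence is linear, and the number of subproblems is polynomial in the condition number. For variational inequalities with a μ-strongly monotone, L-Lipschitz map, 1/2 < ρ < 1 and μ ≤ α ≤ L, we prove matching dimension-free bounds for deterministic methods that see only the approximate solutions. With κ = L/μ, reducing the gap by a factor κ³ takes exp(Θ(L/α + ln κ)) subproblems, whereas O(κ² ln κ) exact ones always suffice. If L/α = o(ln κ), the optimal exponent of κ is π/(2 arcsin √ρ).

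**Keywords:** Equilibrium problem, gap function, inexact method, oracle complexity.

**AMS Subject classification:** 90C33, 90C60.

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$. The *equilibrium problem* is

$$\text{find }x^*\in C\text{ such that }f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$

Descent methods [3, 6, 10] solve it by minimizing the gap function

$$\varphi_\alpha(x)=\max_{y\in C}\{-f(x,y)-\alpha\|y-x\|^2\},\qquad\alpha>0,$$

each evaluation of which is a convex program. Di Lorenzo, Passacantando and Sciandrone [5] showed that these programs may be solved with summable absolute errors, for any α, if $C$ is bounded and $f$ is strictly ∇-monotone. Their work leaves open how rough the evaluations can be, and what the roughness costs.

We address both questions for the scale-free version of their criterion. Given $\rho\in(0,1]$, call $y\in C$ a *ρ-response* at $x\in C$ if

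$$-f(x,y)-\alpha\|y-x\|^2\ge\rho\,\varphi_\alpha(x).\tag{1}$$

In a game, this is a profile of deviations that collects the fraction ρ of the largest total regularized gain. Put

$$p(\rho)=\frac{\pi}{2\arcsin\sqrt\rho}.$$

Under the assumptions listed at the end of this section, we prove the following.

* **Every fraction suffices.** For each ρ > 0 and a suitably large α, a method using only ρ-responses has polynomial complexity. It converges linearly in the strongly monotone case, and it needs no strict monotonicity if $C$ is bounded (Theorem 3.1).
* **Weak regularization has an exponential price.** Consider strongly monotone variational inequalities with $\mu\le\alpha\le L$ and $\kappa=L/\mu$. For every ρ < 1, deterministic methods that see only the responses need exponentially many of them in $(1-\rho)L/\alpha$ (Theorem 4.1). Nothing of this kind happens for ρ = 1.
* **The bounds match for 1/2 < ρ < 1.** For the same problems and any η > 0, $e^{O(L/\alpha)}\kappa^{p(\rho)+\eta}\ln(2/\varepsilon)$ responses reduce the gap by the factor ε, and the exponent $p(\rho)$ cannot be lowered. The complexity is thus polynomial in κ exactly when $L/\alpha=O(\ln\kappa)$ (Corollary 4.1).

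We count only subproblems, and our constants are far too large for practical use. For ρ ≤ 1/2 we do not determine the optimal exponent, and our upper bound requires a large α.

The closest result we know concerns equations $F(x)=0$. Vasin et al. [17] show that the extragradient method keeps its linear rate under a relative error of order $\kappa^{-1/2}$ in $F$. For equations, (1) amounts to a relative error $\sqrt{1-\rho}$. With constraints, however, (1) gives no bound on the relative error of the direction (Example 2.1). Lower bounds for minimization with relative gradient errors are given in [16]. Hybrid proximal methods [14] allow a fixed relative error, but they require a certificate from the operator or its enlargement, which (1) does not supply. Nonsummable absolute errors lead to approximate solutions in [9]. Criterion (1) is analogous to the selection rule of weak greedy algorithms [15].

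Section 2 reduces (EP) to a normalized variational inequality. Section 3 presents the method and its complexity, and section 4 contains the lower bounds.

Our standing assumptions are as follows. The bifunction $f$ is continuously differentiable and convex in its second argument, and $f(x,x)=0$ on $C$. With $F(x)=\nabla_yf(x,x)$, there are $\mu,K\ge0$ and $L>0$ such that, for all $x,y\in C$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|,\tag{2}$$

$$f(x,y)\le\langle F(x),y-x\rangle+K\|y-x\|^2.\tag{3}$$

Finally, either μ > 0 or $C$ is bounded, so that a solution $x^*$ exists. Variational inequalities are the case $K=0$.

## 2 Preliminary background

The constants $L$ and $K$ exist whenever $\nabla_yf$ is Lipschitz. The first inequality in (2) covers both notions of monotonicity discussed in [5] (see also [4]). If $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$, it follows from convexity. Suppose instead that $f$ is ∇-monotone with constant μ ≥ 0, that is,

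$$\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge\mu\|y-x\|^2\quad\text{on }C\times C.$$

For $d=y-x$ and $h\in(0,1)$, the function $t\mapsto f(x+td,x+(t+h)d)$ has derivative at least $\mu h\|d\|^2$ on $[0,1-h]$. Integrating, dividing by $h$ and letting $h\to0$ gives the inequality.

By convexity, (EP) has the same solutions as the variational inequality defined by $F$ on $C$. We normalize by setting

$$G=F/\alpha,\qquad\ell=L/\alpha,\qquad\nu=\mu/\alpha,\qquad\bar\rho=\frac{\rho\alpha}{\alpha+K},$$

$$\gamma(x,y)=\langle G(x),x-y\rangle-\|y-x\|^2,\qquad\Phi(x)=\max_{y\in C}\gamma(x,y).$$

Decreasing μ if necessary, we always assume ν ≤ 1.

**Lemma 2.1.** *For $x,w\in C$ and $\lambda\ge1$,*

$$\langle G(x),x-w\rangle\le\lambda\Phi(x)+\|w-x\|^2/\lambda,\qquad\nu^2\|x-x^*\|^2\le4\Phi(x).\tag{4}$$

*Moreover $\varphi_\alpha\le\alpha\Phi\le(1+K/\alpha)\varphi_\alpha$, and every ρ-response $y$ at $x$ satisfies $\gamma(x,y)\ge\bar\rho\,\Phi(x)$.*

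*Proof.* The first inequality is $\gamma(x,x+(w-x)/\lambda)\le\Phi(x)$. For ν > 0, the choice $w=x^*$, $\lambda=2/\nu$ gives the second. Convexity gives $-f(x,y)-\alpha\|y-x\|^2\le\alpha\gamma(x,y)$, whence $\varphi_\alpha\le\alpha\Phi$. Now let $w$ maximize $\gamma(x,\cdot)$ and let $\lambda=1+K/\alpha$. Testing the definition of $\varphi_\alpha(x)$ with $x+(w-x)/\lambda$ and using (3), we get $\varphi_\alpha(x)\ge\alpha\Phi(x)/\lambda$. The last claim follows. □

**Example 2.1.** Let $C=\{x\in\mathbb R^2:x_1\ge0\}$, $f(x,y)=y_1-x_1$, α = 1 and $x=(t,0)$ with $0<t<1/2$. The exact response is the origin, and $(0,\sqrt{(1-\rho)(t-t^2)})$ is a ρ-response. For ρ < 1, the ratio of its error to the length of the exact step is unbounded as $t\to0$.

For comparison, we record a quantitative form of Fukushima's descent argument [6].

**Proposition 2.1.** *Let $K=0$ and $0<\mu\le\alpha\le L$. If $y$ is the exact response at $x$, $d=y-x$ and $t=\nu/(\ell+2)^2$, then $\Phi(x+td)\le(1-\frac1{18\kappa^2})\Phi(x)$.*

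*Proof.* We have $\gamma(x,w)\le\Phi(x)-\|w-y\|^2$ on $C$, and in particular $\Phi(x)\ge\|d\|^2$. With $g=G(x+td)-G(x)$,

$$\gamma(x+td,w)=\gamma(x,w)-t(\Phi(x)-\|d\|^2)-(1-t)\langle g,d\rangle+\langle2td-g,w-y\rangle-t^2\|d\|^2.$$

Use $\langle g,d\rangle\ge t\nu\|d\|^2$, $\|2td-g\|\le t(\ell+2)\|d\|$ and $t\le1/4$, and maximize over $w$. This gives

$$\Phi(x+td)\le\Phi(x)-t(\Phi(x)-\|d\|^2)-\tfrac12t\nu\|d\|^2\le(1-\tfrac12t\nu)\Phi(x),$$

and $t\nu\ge1/(9\kappa^2)$. □

## 3 Inexact solution method

To a finite list $z_1,\dots,z_m\in C$ we attach its mean $\bar z$ and the affine function

$$M(w)=\frac1m\sum_{i=1}^m\langle G(z_i),w-z_i\rangle.$$

For any two lists, monotonicity of $G$ gives

$$M(\bar z')+M'(\bar z)\le0.\tag{5}$$

**Definition 3.1.** *Let $0<s<1$, $0<a\le1$ and $0<c\le a(1-s^2)$. A list is an $(s,a,c)$-step at $x\in C$ if, for all $w\in C$ and $Z\in[1-c,1]$,*

$$ZM(x)+M(w)\ge a\big(4s^2\|\bar z-x\|^2-\|w-x\|^2\big)+c\big(\|\bar z-x\|^2+\Phi(x)\big).\tag{6}$$

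Sections 3.1 and 3.2 construct such steps from ρ-responses. The method takes each step from a long weighted average of the previous ones. Let $\beta=\frac2\pi\arcsin s$ and define the Grünwald–Letnikov weights $\omega_j$ by

$$1-(1-t)^\beta=\sum_{j\ge1}\omega_jt^j.$$

They are positive and sum to 1.

**Averaged Response Algorithm (ARA)**

0. Choose $x^0\in C$ and $b\in(0,c/2]$. Set $q=1-b^{1/\beta}$, $Z=1-b$, $z^i=x^0$ for $i<0$, and $k=0$.
1. Compute an $(s,a,c)$-step at $x^k$ and let $z^k$ be its mean.
2. Increase $k$ by one, set $x^k=Z^{-1}\sum_{j\ge1}\omega_jq^jz^{k-j}$, and return to Step 1.

Since $\sum_j\omega_jq^j=Z$, all iterates belong to $C$. The analysis is a multiplier argument in the spirit of [18]. Frequency methods were applied to inexact gradients in [7], and the enlarged stability sector of fractional dynamics is described in [11].

**Lemma 3.1.** *(i) If ν > 0 and $b=c\nu/200$, then*

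$$\Phi(x^N)\le\frac{4q^N\,\Phi(x^0)}{c^2(1-q)}.$$

*(ii) If $C$ has diameter $D<\infty$, then*

$$\min_{0\le k\le N}\Phi(x^k)\le\frac{2q^N\Phi(x^0)+2585\,b^2D^2}{c^2}.$$

*Proof.* We first extend the run to all $k\in\mathbb Z$. For $k<0$ put $x^k=x^0$ and use the one-point list $x^0$. For $k>N$ keep Step 2, but use the one-point list $z^k\in C$ defined by

$$\langle G(z^k)+8ab(z^k-x^*)+4a(z^k-x^k),v-z^k\rangle\ge0\quad\text{for all }v\in C.\tag{7}$$

This continuation serves only the proof. Let $M_k$ be the affine function of list $k$, and put

$$u^k=z^k-x^*,\qquad e^k=x^k-x^*,\qquad d^k=z^k-x^k.$$

Taking $v=x^*$ in (7) gives

$$\|u^k\|\le\frac{4a}{4a+8ab+\nu}\|e^k\|\le\frac{\|e^k\|}{1+2b}\qquad(k>N).\tag{8}$$

Hence the finite quantities $B_r=\sum_{k\le r}q^{-k}\|u^k\|$ satisfy $B_r\le B_N+B_r/(Z(1+2b))$. As $Z(1+2b)>1$, we obtain $\sum_{k\in\mathbb Z}q^{-k}\|u^k\|<\infty$. Consequently all series below converge absolutely.

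Set $w^k=\sum_{j\ge1}\omega_jz^{k+j}\in C$. Multiply (5) for the lists $k$ and $k+j$ by $q^{-k}\omega_j$, and sum over $k$ and $j$:

$$\sum_{k\in\mathbb Z}q^{-k}\big[ZM_k(x^k)+M_k(w^k)\big]\le0.\tag{9}$$

Let $\psi_k=\Phi(x^k)$ for $k\le N$ and $\psi_k=\|d^k\|^2$ for $k>N$. We claim that the bracket in (9) is at least

$$a\big(4s^2\|d^k\|^2-\|w^k-x^k\|^2\big)+c\big(\|d^k\|^2+\psi_k\big)-E_k,\tag{10}$$

with $E_k$ as follows.

* For $0\le k\le N$, (6) gives the claim with $E_k=0$.
* For $k<0$, (4) with $\lambda=1/a$ gives it with $E_k=2\Phi(x^0)/c$.
* For $k>N$, put $E_k=8b\|e^k\|(\|w^k-x^k\|+2\|d^k\|)$. By (7) and (8) the bracket is at least
$$-\langle4ad^k+8abu^k,\;w^k-x^k-(1+Z)d^k\rangle\ge4aZ\|d^k\|^2-a\|w^k-x^k\|^2-E_k,$$
and $4aZ\ge4as^2+2c$.

A tilde will denote multiplication of the $k$-th term of a sequence by $q^{-k/2}$. Let $A,U,W$ be the $\ell^2$-norms of $\tilde d$, $\tilde e$ and $\widetilde{w-x}$, and let $\Psi=\sum_kq^{-k}\psi_k$. With the shift $(Sv)_k=v_{k-1}$, put $\Lambda=(I-\sqrt q\,S)^\beta$. The definitions of $x^k$ and $w^k$ read $Z\tilde e=(I-\Lambda)\tilde u$ and $\widetilde{w-x^*}=(I-\Lambda^*)\tilde u$. Therefore

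$$\Lambda\tilde u=\tilde d+b\tilde e,\qquad\widetilde{w-x}=(\Lambda-\Lambda^*)\tilde u-b\tilde e.$$

The Fourier symbol $(1-\sqrt q\,e^{i\theta})^\beta$ has argument at most $\beta\pi/2$ in absolute value. By Parseval's identity $\|(\Lambda-\Lambda^*)\tilde u\|\le2s\|\Lambda\tilde u\|$, so that $W\le2sA+3bU$. Inserting this into (9) and (10) yields

$$cA^2+c\Psi\le\frac{2\Phi(x^0)}{c(1-q)}+44bAU+33b^2U^2.$$

Since $44bAU\le cA^2+484b^2U^2/c$, we conclude that

$$c^2\Psi\le\frac{2\Phi(x^0)}{1-q}+517b^2U^2.\tag{11}$$

(i) By (4) and (8), $\nu^2\|e^k\|^2\le25\psi_k$ for every $k$. The last term of (11) is thus at most $c^2\Psi/2$. It remains to note that $\Psi\ge q^{-N}\Phi(x^N)$.

(ii) The bound $\|u^k\|\le Dq^{k-N}$ holds for $k\le N$. By (8) and induction it holds for all $k$, and $\|e^k\|\le Dq^{k-N}/Z$ for $k>N$. As $Z\ge1/2$, we get $U^2\le5D^2q^{-N}/(1-q)$. Combine this with (11) and $\Psi\ge\frac{q^{-N}}{1-q}\min_{0\le k\le N}\Phi(x^k)$. □

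### 3.1 A step for arbitrary α when $\bar\rho>1/2$

When ℓ is large, $G$ can change greatly between a point and its response. We therefore forecast the response before asking for it. The next lemma resembles deterministic calibration [8], with monotone maps as the tests. Write $H_T=\sum_{j=1}^T1/j$.

**Lemma 3.2.** *Let $Q$ be monotone and $\ell'$-Lipschitz on $C$, and let $T\ge2$. Let $v_i\in C$, $i\in\mathbb Z$, be equal to $x$ for all but finitely many $i$, and put $y_i=H_T^{-1}\sum_{j=1}^Tv_{i-j}/j$. Then*

$$\sum_{i\in\mathbb Z}\langle Q(y_i),y_i-v_i\rangle\le\frac{27\ell'}{H_T}\sum_{i\in\mathbb Z}\|v_i-x\|^2.$$

*Proof.* Since $\sum_i(y_i-v_i)=0$, we may assume $x=0$ and $Q(0)=0$. Write $y=Pv$. Let $r=1-1/T$, and let $R$ be convolution with the probability kernel proportional to

$$\frac{r^{|j|}}{|j|+1}=\frac1r\int_0^rt^{|j|}\,dt,\qquad j\in\mathbb Z.$$

Compare this sequence with the one equal to $1/|j|$ for $1\le|j|\le T$ and zero elsewhere. Their $\ell^1$-distance is at most

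$$1+2\sum_{j=1}^T\Big(\frac1{j(j+1)}+\frac1T\Big)+\frac2T\sum_{j>T}r^j\le7.$$

After normalization, $\|R-(P+P^*)/2\|\le7/H_T$. The classical bound $|\sum_{j\le T}\sin(j\theta)/j|\le2$ gives $\|(P-P^*)/2\|\le2/H_T$. Thus $\|P-R\|\le9/H_T$ on $\ell^2$.

Let $\Delta=2I-S-S^*$. Then $R=\Theta(\Delta)$, where

$$\Theta(\lambda)=\text{const}\cdot\int_0^r\frac{1-t^2}{(1-t)^2+t\lambda}\,dt,\qquad\Theta(0)=1.$$

This is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [13, Theorem 7.3]. So there are $c_0\ge0$ and a positive measure $\varpi$ on $(0,\infty)$, integrating $\min\{1,u\}$, such that

$$R^{-1}-I=c_0\Delta+\int_0^\infty(I-e^{-u\Delta})\,\varpi(du).$$

Both $\Delta/2$ and $I-e^{-u\Delta}$ have the form $I-B$, where $B$ is a symmetric probability kernel. The sequence $\hat y=Rv$ takes values in $C$, and for every such $B$,

$$\langle Q(\hat y),(I-B)\hat y\rangle=\tfrac12\sum_{i,j}B_{i-j}\langle Q(\hat y_i)-Q(\hat y_j),\hat y_i-\hat y_j\rangle\ge0.$$

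Hence $\langle Q(\hat y),v-\hat y\rangle\ge0$, and

$$\langle Q(y),y-v\rangle\le\langle Q(y)-Q(\hat y),y-v\rangle+\langle Q(\hat y),y-\hat y\rangle\le3\ell'\|P-R\|\,\|v\|^2.\qquad\square$$

Suppose now that $1/2\le s^2<\bar\rho$, and set

$$\tau=\bar\rho-s^2,\qquad\lambda=\bar\rho+s^2,\qquad a=\frac\tau\lambda,\qquad c=\frac{\tau^2}{8(1+\ell)^2},$$

$$T=\big\lceil e^{1728(1+\ell)/\tau^3}\big\rceil,\qquad m=\Big\lceil\frac{4T}{\tau^2c}\Big\rceil.$$

Then $1+\tau\le\lambda\le2$, $a\le\tau\le1/2$ and $c\le a(1-s^2)$.

**Procedure A.** Put $v_i=x$ for $i\le0$. For $i=1,\dots,m$, set

$$y_i=\frac1{H_T}\sum_{j=1}^T\frac{v_{i-j}}j,\qquad z_i=\frac{y_i+\tau x}{1+\tau},$$

and let $v_i$ be a ρ-response at $z_i$. Return the list $z_1,\dots,z_m$.

**Lemma 3.3.** *Procedure A returns an $(s,a,c)$-step at $x$.*

*Proof.* For $y\in C$ write $z=(y+\tau x)/(1+\tau)$, so that $y-z=\tau(z-x)$. The map $Q(y)=G(z)+2(y-z)$ is monotone and $(1+\ell)$-Lipschitz. For every $v$,

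$$\gamma(z,v)=\tau\langle G(z),x-z\rangle-\tau^2\|z-x\|^2+\langle Q(y),y-v\rangle-\|v-y\|^2.\tag{12}$$

Monotonicity and (4) give

$$\langle Q(y),y-x\rangle\ge(1+\tau)\big(\langle G(x),z-x\rangle+\tau\|z-x\|^2\big)\ge-2\Phi(x)/\tau.$$

Apply Lemma 3.2 with $v_i=x$ for $i>m$. At most $T$ terms outside $1\le i\le m$ are nonzero, so

$$\sum_{i=1}^m\langle Q(y_i),y_i-v_i\rangle\le\frac{\tau^3}{64}\sum_{i=1}^m\|v_i-x\|^2+\frac{2T}\tau\Phi(x).$$

Let $V$ and $\bar\Phi$ be the averages of $\|z_i-x\|^2$ and $\Phi(z_i)$. Average (12), using $\gamma(z_i,v_i)\ge\bar\rho\,\Phi(z_i)$ and $\|v_i-x\|^2\le2\|v_i-y_i\|^2+8\|z_i-x\|^2$. We obtain

$$M(x)\ge\tau\Big(1-\frac\tau8\Big)V+\frac{\bar\rho}\tau\bar\Phi-\frac c2\Phi(x).\tag{13}$$

Let $w\in C$. Since $\lambda\ge1+\tau$, the point

$$z_i+a(w-x)=z_i+\frac1\lambda(y_i-z_i)+\frac\tau\lambda(w-z_i)$$

belongs to $C$. This is where $\bar\rho>1/2$ is needed. Testing $\Phi(z_i)$ with this point gives

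$$\langle G(z_i),x-w\rangle\le\frac\lambda\tau\Phi(z_i)+a\|w-x\|^2.\tag{14}$$

Write $ZM(x)+M(w)=(1+Z)M(x)+(M(w)-M(x))$ and apply (13) and (14). Using $2-\tau/4\le1+Z\le2$, $\lambda=2\bar\rho-\tau$ and $4as^2\le\tau(2-\tau)$, we get

$$ZM(x)+M(w)\ge a\big(4s^2V-\|w-x\|^2\big)+\frac{\tau^2}2V+\frac34\bar\Phi-c\Phi(x).\tag{15}$$

Finally, (14), Lipschitz continuity and $a\le1/2$ give

$$\gamma(x,w)\le\frac2\tau\Phi(z_i)+\ell\|z_i-x\|\,\|w-x\|-\frac12\|w-x\|^2\le\frac2\tau\Phi(z_i)+\frac{\ell^2}2\|z_i-x\|^2.$$

Maximizing over $w$ and averaging, we find $2c\Phi(x)\le\tau\bar\Phi/2+\tau^2V/8$. Together with (15) and $V\ge\|\bar z-x\|^2$, this proves (6). □

### 3.2 A step for arbitrary ρ when α is large

**Procedure B.** Let $m=\lceil e^{256/\bar\rho}\rceil$ and $y_0=x$. For $0\le i<m$, let $y_{i+1}$ be a ρ-response at $y_i$. Return the one-point list $z=y_m$.

**Lemma 3.4.** *If $\alpha\ge32mL$, Procedure B returns an $(s,a,c)$-step at $x$ with $s^2=1/(2m)$, $a=1/8$ and $c=1/(4m)$.*

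*Proof.* Let $\Gamma=\sum_{i<m}\big(\|y_{i+1}-y_i\|^2+\bar\rho\,\Phi(y_i)\big)$. The path $y_0,\dots,y_m$ has length at most $\sqrt{m\Gamma}$, so $\|G(z)-G(y_i)\|\le\ell\sqrt{m\Gamma}$. Summing the inequalities $\gamma(y_j,y_{j+1})\ge\bar\rho\,\Phi(y_j)$ over $j\ge0$ and over $j\ge i$ gives

$$M(x)\ge(1-\ell m)\Gamma,\qquad M(y_i)\ge-\ell m\Gamma.$$

By the definition of Γ, some $i<m$ satisfies $(i+1)\bar\rho\,\Phi(y_i)\le\Gamma/H_m$. For this $i$ put $\lambda=32(i+1)$, so that $\lambda\Phi(y_i)\le\Gamma/8$. By (4) and Young's inequality,

$$M(w)=M(y_i)+\langle G(z),w-y_i\rangle\ge-\ell m\Gamma-\frac\Gamma8-\frac2\lambda\|w-y_i\|^2-\frac\lambda4\ell^2m\Gamma.$$

Now $\|w-y_i\|^2\le2\|w-x\|^2+2i\Gamma$ and $\ell m\le1/32$. For $Z\ge7/8$ it follows that

$$ZM(x)+M(w)\ge\Big(\frac78\cdot\frac{31}{32}-\frac1{32}-\frac18-\frac18-\frac1{128}\Big)\Gamma-\frac18\|w-x\|^2\ge\frac\Gamma2-\frac18\|w-x\|^2.$$

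Since $\Gamma\ge\|z-x\|^2/m+\bar\rho\,\Phi(x)$ and $\bar\rho\ge1/m$, (6) holds. □

### 3.3 Complexity of the method

**Theorem 3.1.** *Assume (2) and (3), let $\varepsilon\in(0,1)$, and consider one of the following tasks.*

*(i) $0<\mu\le\alpha$, and the last iterate must satisfy $\varphi_\alpha(x^N)\le\varepsilon\varphi_\alpha(x^0)$. Put $\chi=\alpha/\mu$.*

*(ii) $C$ has diameter $D<\infty$, and some iterate must satisfy $\varphi_\alpha(x^k)\le\varepsilon(\varphi_\alpha(x^0)+\alpha D^2)$. Put $\chi=\varepsilon^{-1/2}$.*

*With suitable parameters, ARA completes the task whichever ρ-responses it receives, and their number is bounded as follows.*

*(a) If $\bar\rho>1/2$ and η > 0, then with Procedure A it is at most*

$$e^{C_1(1+L/\alpha)}\,\chi^{p(\bar\rho)+\eta}\ln(2/\varepsilon),$$

*where $C_1$ depends only on $\bar\rho$ and η.*

*(b) If $\bar\rho>0$, $m=\lceil e^{256/\bar\rho}\rceil$ and $\alpha\ge32mL$, then with Procedure B it is at most*

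$$C_2\,\chi^{3\sqrt m}\ln(2/\varepsilon),$$

*where $C_2$ depends only on $\bar\rho$.*

*Proof.* Take $b=c/(200\chi)$. By Lemmas 2.1 and 3.1, and since $1+K/\alpha\le1/\bar\rho$, either task is completed once

$$N\ge b^{-1/\beta}\ln\frac4{c^2\bar\rho\,b^{1/\beta}\varepsilon}.$$

Each iteration uses $m$ responses. In (a), choose $s^2\in[1/2,\bar\rho)$ with $1/\beta\le p(\bar\rho)+\eta/2$ and apply Lemma 3.3. Both $m$ and $1/c$ are $e^{O(1+\ell)}$. In (b), apply Lemma 3.4 and note that $1/\beta\le\frac\pi2\sqrt{2m}<3\sqrt m$. In both cases the spare power of χ absorbs the term $\ln\chi$. □

The proofs remain valid if $\bar\rho$ is replaced by a positive lower bound, and $\bar\rho\ge\rho/2$ whenever $\alpha\ge K$. Taking α to be a suitable multiple of $L+K$ in (b) therefore gives, for task (i) and every fixed ρ > 0, a bound polynomial in $(L+K)/\mu$.

Unlike the method of [5], ARA uses no function values, no summable tolerances and no strict monotonicity. It does need the Lipschitz bounds and, for task (i), the constant μ.

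## 4 Lower bounds

In this section $f(x,y)=\langle F(x),y-x\rangle$ with $F$ affine, and $x^0=0$. A *deterministic method* knows $C,L,\mu,\alpha$ and ρ. It chooses each query point in $C$, and finally an output $\hat x\in C$, as a function of the responses received so far. Any response satisfying (1) may be returned, and the dimension is unrestricted.

Both proofs use a resisting oracle [12]. The first embeds the game in which the larger number wins; games of this type are known to slow down best-response methods [19]. The embedding rests on the classical square root of the triangular matrix of ones (see [2]).

**Theorem 4.1.** *Let $0<\rho<1$ and $0<\mu\le\alpha$, and let the integer $N\ge1$ satisfy*

$$1+\ln N\le\frac{(1-\rho)L}{384\,\alpha}.$$

*There is a polytope $C$ with the following property. For every deterministic method with fewer than $N$ queries, some $F$ satisfying (2) and some choice of ρ-responses give $\varphi_\alpha(\hat x)>\varphi_\alpha(x^0)/4$.*

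*Proof.* Define $h_j$ by $(1-t)^{-1/2}=\sum_{j\ge0}h_jt^j$, with $h_j=0$ for $j<0$. The sequence decreases for $j\ge0$ and $\sum_{i=0}^jh_ih_{j-i}=1$, so $h_j^2\le1/(j+1)$.

*A monotone map.* Work in $\ell^2(\{j\in\mathbb Z:j\le N\})$. For integers $k\le N$ define

$$W_k=(h_{k-j}-h_{-j})_j,\qquad g_k=-(h_{j-k-1})_j.$$

The inequality $(h_i-h_{i+|k|})^2\le h_i^2-h_{i+|k|}^2$ for $i\ge0$ gives $\|W_k\|^2\le2H_{|k|}$. Also $\|g_k\|^2\le H_{N-k}$, and

$$\langle g_k,W_l-W_{l'}\rangle=\mathbf 1_{k<l'}-\mathbf 1_{k<l}.\tag{16}$$

Let δ be finitely supported with sum zero. Regarded as sequences on all of $\mathbb Z$, both $(\sum_k\delta_kh_{k-j})_j$ and $(\sum_k\delta_kh_{j-k-1})_j$ have Fourier transforms of modulus $|\hat\delta(\theta)|\,|1-e^{i\theta}|^{-1/2}$. The first vanishes for $j>N$. Hence $\|\sum\delta_kg_k\|\le\|\sum\delta_kW_k\|$. By (16),

$$\Big\langle\sum\delta_kg_k,\sum\delta_kW_k\Big\rangle=-\sum_{k<l}\delta_k\delta_l=\tfrac12\sum\delta_k^2\ge0.$$

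Thus $W_k\mapsto g_k$ extends to a monotone, nonexpansive, affine map $g$ on the closed affine hull of the $W_k$.

*The polytope.* Put $E=16\alpha H_N$, so that $E\le(1-\rho)L/24$, and fix an integer $B\ge L/(2E)$. Consider words σ of length at most $N$ over an alphabet of $B$ letters, and let $\sigma|j$ be the prefix of length $j$. Take orthonormal vectors $e_j$ for $j\le0$ and $e_\sigma$ for nonempty σ. For a word of length $k$ set

$$V_\sigma=\sum_{j\le0}(h_{k-j}-h_{-j})e_j+\sum_{j=1}^kh_{k-j}e_{\sigma|j}.$$

Let $C$ be the convex hull of these finitely many points. It contains $V_\emptyset=0$, and its squared diameter is at most $8H_N$.

Let ξ be a secret word of length $N$. Identify $e_{\xi|j}$ with coordinate $j$ for $1\le j\le N$, and let Π be the orthogonal projection onto the coordinates $j\le N$. Suppose σ has length $k$ and its longest common prefix with ξ has length $r$. We claim that

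$$\Pi V_\sigma=\sum_{i\le r}\pi_iW_i\quad\text{for a probability vector }\pi.\tag{17}$$

To see this, consider the random walk that starts at $k$ and moves down by $j$ with probability $\omega_j$, where β = 1/2. It visits a site $j$ with probability $h_{k-j}$. Let π be the law of its first position in $(-\infty,r]$. Then $\sum_i\pi_ih_{i-j}$ equals $h_{k-j}$ for $j\le r$ and vanishes for $j>r$, which is (17). Since $\pi_i=O(|i|^{-3/2})$, the series $\sum\pi_iW_i$ and $\sum\pi_ig_i$ converge in norm.

Let $F(x)$ be the orthogonal projection of $\frac L2g(\Pi x)+\mu x$ onto the span of $C$. As $\mu\le L/2$, it satisfies (2).

*The responses.* Write $x,y\in C$ as convex combinations of the $V_\sigma$. By (17) these combinations induce probability vectors $\pi,\pi'$ with $\Pi x=\sum\pi_iW_i$ and $\Pi y=\sum\pi'_iW_i$. Put $P(\pi,\pi')=\sum_{i<l}\pi_i\pi'_l$. By (16) and the diameter bound,

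$$\Big|-f(x,y)-\alpha\|y-x\|^2-\frac L2\big(P(\pi,\pi')-P(\pi,\pi)\big)\Big|\le E.\tag{18}$$

Let $\Gamma=\frac L2(1-P(\pi,\pi))$. Then $L/4\le\Gamma\le L/2$ and $\varphi_\alpha(x)\le\Gamma+E$.

The oracle chooses ξ one letter at a time. On receiving the $k$-th query $x$, it fixes a convex combination representing $x$. It then picks $\xi_k$ so that the words beginning with $\xi|k$ have total weight at most $1/B$, and returns $y=V_{\xi|k}$.

Whatever letters are chosen later, $\Pi y=W_k$, and (17) gives $\sum_{i\ge k}\pi_i\le1/B$. By (18),

$$-f(x,y)-\alpha\|y-x\|^2\ge\Gamma-2E\ge\rho(\Gamma+E)\ge\rho\,\varphi_\alpha(x),$$

so $y$ is a ρ-response. Treating the output as one more query, we get $\varphi_\alpha(\hat x)\ge L/4-2E\ge L/6$, whereas $\varphi_\alpha(x^0)\le L/2+E\le13L/24$. □

Suppose a method keeps its queries and output in the convex hull of $x^0$ and the earlier responses. Then ξ need not be secret, and the bound holds even if $f$ is fully known. Line searches such as that of [5] therefore cannot avoid it when they are run with ρ-responses.

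The second bound uses the link between complex spectra and polynomial approximation, as in [1, 16].

**Theorem 4.2.** *Let $0<\rho<1$, α > 0 and $\kappa=L/\mu\ge6/\sqrt\rho$. Suppose that a deterministic method with $N$ queries guarantees $\varphi_\alpha(\hat x)\le\varepsilon\varphi_\alpha(x^0)$ for $C=\mathbb R^n$, all $n$, and all affine $F$ satisfying (2). Then*

$$N+1\ge\frac18\Big(\frac{\sqrt\rho\,\kappa}3\Big)^{p(\rho)}\ln\frac1{4\kappa^2\varepsilon}.$$

*Proof.* Rescale $F$ and α so that $L=3/\sqrt\rho$; then μ ≤ 1/2. Put $\beta=1/p(\rho)$ and $\vartheta=\arccos\sqrt\rho=(1-\beta)\pi/2$. For $\zeta=e^{i\theta}$ define

$$a_0(\zeta)=\mu-\zeta^{-1}(1-\zeta)^\beta,\qquad a_1(\zeta)=a_0(\zeta)\big(1-i\tan\vartheta\,\operatorname{sign}(\sin\theta)\big).$$

For $0<\theta\le\pi$, the argument of $a_0-\mu$ is $(\pi-\theta)(1-\beta/2)\in[0,\pi/2+\vartheta)$. Using conjugation and $a_0(1)=\mu$, we find that on the whole circle

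$$\operatorname{Re}a_1\ge\mu,\qquad|a_1|\le L,\qquad\operatorname{Re}(a_1\bar a_0)=|a_0|^2\ge\rho|a_1|^2.\tag{19}$$

The function $a_0$ has a zero $t\in(0,1)$, and $1-t\le\mu^{p(\rho)}\le1/2$. Let

$$v(\zeta)=\frac1{\zeta-t}=\sum_{j\ge1}t^{j-1}\zeta^{-j},\qquad\mathcal K_k=\operatorname{span}\{a_0v,\dots,a_0^kv\}.$$

The only singularity of $a_0^jv$ in the open disc is a pole of order exactly $j$ at the origin. So these functions are linearly independent, and elements of $\mathcal K_k$ contain no power $\zeta^{-j}$ with $j>k$. Hence $\operatorname{dist}(v,\mathcal K_k)\ge t^k\|v\|$ in $L^2$ of the circle.

Identify $\mathbb R^n$ with the conjugate-symmetric functions on the $n$-th roots of unity, with the normalized inner product. The Gram matrices of these continuous functions converge as $n\to\infty$. For large $n$ we therefore have $\dim\mathcal K_{2N+2}=2N+2$ and

$$\operatorname{dist}(v,\mathcal K_{2N+2})\ge\tfrac12t^{2N+2}\|v\|.$$

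For an orthogonal matrix $O$ put

$$F(x)=O\,a_1(O^Tx-v),\qquad F_0(x)=O\,a_0(O^Tx-v).$$

By (19), $F$ satisfies (2). Its zero is $x^*=Ov$, and $\varphi_\alpha=\|F\|^2/(4\alpha)$. The point $x-F_0(x)/(2\alpha)$ attains the value $\|F_0(x)\|^2/(4\alpha)$ in (1), so it is a ρ-response.

Let $e_1,\dots,e_{2N+2}$ be orthonormal with $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$. Fix $Oe_1$ arbitrarily. At query $i$, choose $Oe_{2i}$ so that the query lies in $O\mathcal K_{2i}$, and then choose $Oe_{2i+1}$, keeping all these vectors orthonormal. The response depends only on the vectors already chosen. Finally choose $Oe_{2N+2}$ so that $\hat x\in O\mathcal K_{2N+2}$, and complete $O$. Then

$$\varepsilon\ge\frac{\varphi_\alpha(\hat x)}{\varphi_\alpha(0)}\ge\frac{\|\hat x-x^*\|^2}{\kappa^2\|x^*\|^2}\ge\frac{t^{4N+4}}{4\kappa^2}.$$

The claim follows from $-\ln t\le2\mu^{p(\rho)}$ and $\mu=3/(\sqrt\rho\,\kappa)$. □

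**Corollary 4.1.** *Fix $\rho\in(1/2,1)$ and let $0<\mu\le\alpha\le L$. Let $N^*$ be the least number of ρ-responses with which a deterministic method guarantees $\varphi_\alpha(\hat x)\le\kappa^{-3}\varphi_\alpha(x^0)$ for all variational inequalities satisfying (2), on all closed convex sets in all dimensions. As $\kappa\to\infty$, uniformly in α,*

$$\ln N^*=\Theta\big(L/\alpha+\ln\kappa\big).$$

*If moreover $L/\alpha=o(\ln\kappa)$, then $N^*=\kappa^{p(\rho)+o(1)}$. With exact responses, $O(\kappa^2\ln\kappa)$ suffice for every $\alpha\in[\mu,L]$.*

*Proof.* Here $\bar\rho=\rho$ and $\alpha/\mu\le\kappa$, so Theorem 3.1(a) gives the upper bounds. Theorems 4.1 and 4.2 give the lower bounds, since the larger of two numbers is at least half their sum. The last assertion follows from Proposition 2.1. □
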